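# A Short Proof of the Fast Approximation Theorem for Concurrent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas showed that, for fixed $\epsilon>0$, the concurrent flow problem with $n$ nodes, $m$ edges and $k$ source-sink pairs can be approximated within a factor of $1-\epsilon$ in $O(kmn\log k\log^3 n)$ time with randomization, and in $k$ times as long deterministically. Their proof rests on a fast minimum-cost flow algorithm.

We give a short, self-contained proof of a stronger bound. For fixed $\epsilon$ and integer capacities and demands, $O(kmn\log n)$ time suffices deterministically on a unit-cost RAM, in directed as well as undirected networks. The algorithm combines the packing method of Garg and Könemann with geometrically growing distance labels. It solves no maximum-flow or minimum-cost flow problem, needs no estimate of the optimum, and works with integers throughout. Its only subroutine is one ordinary shortest path computation per commodity.

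## 1 Introduction

In the *concurrent flow problem*, $k$ commodities share the edges of a capacitated network. Each has a source, a sink and a demand. A flow has *throughput* $z$ if it ships $z$ times every demand, and the goal is to attain the largest throughput $z^*$ that the capacities allow. The main theorem of Leighton et al. [12, Theorem 1.1] states that, for fixed $\epsilon$, throughput $(1-\epsilon)z^*$ can be reached in $O(kmn\log k\log^3 n)$ time by a randomized algorithm and in $O(k^2mn\log k\log^3 n)$ time by a deterministic one.

In this paper we obtain both bounds from a single deterministic algorithm, whose analysis consists of four short lemmas.

**Theorem 1.1** Consider a directed or undirected network with $n$ nodes, $m\ge n$ edges, no parallel edges, and integer capacities at most $U$. Suppose that each of $k$ commodities has one source, one sink and an integer demand at most $D$. For $0<\epsilon<1$, a feasible flow with throughput at least $(1-\epsilon)z^*$ can be found deterministically with $O(\epsilon^{-2}kmn\log n)$ elementary operations on integers of $O(\epsilon^{-1}\log n+\log(kUD))$ bits. In particular, for fixed $\epsilon$ the running time is $O(kmn\log n)$ on a RAM with words of $O(\log(nkUD))$ bits.

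As in [12], the number of operations does not depend on $U$ or $D$. Section 5 recovers two of the consequences drawn there: $k$ can be replaced by the number of distinct sources, and the algorithm can supply a nearly optimal dual solution.

Earlier combinatorial algorithms are mainly of two kinds, and both use the exponential edge lengths of Shahrokhi and Matula [15]. Those of the first kind call a minimum-cost flow routine. The proof in [12] develops relaxed optimality conditions, reroutes commodities that violate them, and rounds the subproblems so that the cost-scaling algorithm of Goldberg and Tarjan [7] applies. Radzik [14] removed the randomization at no extra cost. Other reductions to minimum-cost flow were given by Garg and Könemann [6] and, recently, by Kolmogorov [11]. However short the reduction, a complete proof along these lines must include a fast minimum-cost flow algorithm. Modern solvers [3, 18] make such reductions faster than our algorithm, and the methods of [2, 16] are faster as well, but these results have much longer proofs. We do not claim a new best running time.

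Algorithms of the second kind use only shortest paths [17, 6, 5, 8]. Their analyses are simple, but the best of their bounds for fixed $\epsilon$ is $\tilde O(m^2+kn)$, which does not give the theorem of [12] when $k$ is much smaller than $m/n$. The work closest to ours is that of Mądry [13], who observed that the lengths in these algorithms only increase, so that a dynamic shortest path structure can replace repeated searches. His Monte Carlo algorithm takes $\tilde O((m+k)n\log B)$ time, where $B$ bounds the input numbers. This is better than our bound for large $k$ and moderate $B$. It uses random sampling of nodes and a structure with many distance scales, and its bound depends on $B$.

Our ingredients are known. The outer loop is the fractional packing algorithm of [6], with one variable for each $k$-tuple of paths, a standard formulation (see, e.g., [10]). Paths are found by the advance-and-retreat search of Ahuja and Orlin [1], using labels that only increase, as in Even and Shiloach [4]. Raising the labels by a fixed ratio, and bounding the error that compounds along a path, follows the label-correcting method of Karczmarz and Łącki [9].

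What we contribute is a way of fitting these together so that the usual supporting arguments are not needed. It rests on two observations.

1. The time bound lets us spend $O(kn)$ on each of $O(m\log m)$ iterations, so we can route *every* commodity in *every* iteration. The flow is then always proportional to the demands. There are no phases, no choice of a commodity, and no search for $z^*$.
2. For fixed $\epsilon$, no length grows by more than a polynomial factor, and hence neither does any distance. A label that starts at the *exact* initial distance and grows in steps of ratio $1+\epsilon/n$ therefore changes $O(n\log n)$ times, whatever the capacities are. There are no distance scales and no truncation of capacities.

We use the model of computation of [12], in which addition, subtraction, multiplication, integer division and comparison each take one step. The output flow is given by integers with a common denominator.

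## 2 Preliminaries and Definitions

Let $G=(V,E)$ be the network and $u(e)$ the capacity of edge $e$. Commodity $i$ has source $s_i$, sink $t_i$ and demand $d_i$. We may assume that capacities and demands are positive and that $s_i\ne t_i$. We may also assume that $t_i$ is reachable from $s_i$, since otherwise $z^*=0$. A directed edge is a single *arc*. An undirected edge gives two opposite arcs, which share its capacity and its length. Note that $\log m=O(\log n)$.

A flow $f$ with throughput $z$ assigns nonnegative weights, totaling $zd_i$, to the simple $s_i$-$t_i$ paths of each commodity $i$. By path decomposition, this is equivalent to the definition by conservation constraints. The algorithm stores only the amount of each commodity on each arc. We write $f(e)$ for the total weight of the paths through $e$, and call $f$ *feasible* if $f(e)\le u(e)$ for all $e$.

Given positive edge lengths $\ell$, let $\ell(P)$ denote the length of a path $P$ and $\mathrm{dist}_\ell(v,w)$ the distance from $v$ to $w$. Define the *potential* $\Phi=\sum_e u(e)\ell(e)$. If $f$ is an optimal flow, then

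$$\Phi\ \ge\ \sum_e f(e)\ell(e)\ \ge\ z^*\sum_i d_i\,\mathrm{dist}_\ell(s_i,t_i). \tag{1}$$

This is the only form of duality that we need.

In the procedures below, $1/\epsilon$ is an integer and $\epsilon\le 1/2$. A simple path $P$ from $s$ to $t$ is *nearly shortest* if $(1-\epsilon)\ell(P)\le \mathrm{dist}_\ell(s,t)$.

## 3 Building a Concurrent Flow

In this section we assume that nearly shortest paths are available, and show that $O(\epsilon^{-2}m\log m)$ rounds of them yield a nearly optimal flow. Section 4 explains how to find the paths.

We first multiply all capacities by $\sum_i d_i$. This only changes the unit of flow, and we undo it at the end. From now on, $u$ and $z^*$ refer to the scaled problem, in which $u(e)\ge\sum_i d_i$ for every edge. Set

$$M=\Big(\epsilon^{-1}\max_e u(e)\Big)^2,\qquad W=(2m)^{1/\epsilon},\qquad \ell_0(e)=\lceil M/u(e)\rceil .$$

Thus $M\le u(e)\ell_0(e)\le 2M$. The factor $M$ is there only to make rounding harmless.

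Procedure FILL (Figure 1) repeatedly picks one path per commodity and sends the same multiple $\sigma$ of every demand. It takes $\sigma$ to be the largest integer for which the new flow, by itself, is feasible. It then lengthens each edge according to the fraction $x(e)$ of its capacity just used.

```
FILL
  ℓ ← ℓ₀;  f ← 0;  S ← 0.
  Repeat
      For each i, find a nearly shortest path Pᵢ from sᵢ to tᵢ.
      Let F be the set of edges on these paths.
      For e ∈ F, let g(e) be the sum of the dᵢ with e ∈ Pᵢ.
      σ ← min over e ∈ F of ⌊u(e)/g(e)⌋;  S ← S + σ.
      For each i, add σdᵢ units of commodity i along Pᵢ to f.
      For e ∈ F, ℓ(e) ← ℓ(e) + ⌈ε x(e) ℓ(e)⌉, where x(e) = σ g(e)/u(e).
  until ℓ(e) ≥ W ℓ₀(e) for some e ∈ F.
  Return f/λ, where λ = max over e of f(e)/u(e).
```

Figure 1: Procedure FILL

Since $g(e)\le\sum_i d_i\le u(e)$, we have $\sigma\ge1$, and so $1/u(e)\le x(e)\le 1$ for all $e\in F$. The flow $f$ always has throughput $S$. Hence the returned flow is feasible and has throughput $z=S/\lambda$.

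**Lemma 3.1** FILL stops after $O(\epsilon^{-2}m\log m)$ iterations.

*Proof:* Because $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the edge minimizing $u(e)/g(e)$ has $x(e)\ge1/2$. Its length therefore grows by a factor of at least $1+\epsilon/2$. Before the last iteration, this can happen to each edge at most $\log_{1+\epsilon/2}W=O(\epsilon^{-2}\log m)$ times. ∎

For each iteration, let $C=\sum_i d_i\ell(P_i)=\sum_{e\in F}g(e)\ell(e)$. Let $\beta$ be the smallest value of $\Phi/C$ over all iterations, where both quantities are taken before the lengths are updated. The paths are nearly shortest, so (1) gives

$$\beta\ge(1-\epsilon)z^*. \tag{2}$$

**Lemma 3.2** The flow returned by FILL has throughput $z\ge(1-\epsilon)^3\beta\ge(1-\epsilon)^4z^*$.

*Proof:* We bound the final potential from above and from below.

For $e\in F$ we have $\epsilon x(e)\ell(e)\ge \epsilon M/u(e)^2\ge1/\epsilon$, so rounding this quantity up multiplies it by at most $1+\epsilon$. One iteration therefore increases $\Phi$ by at most

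$$(1+\epsilon)\sum_{e\in F}u(e)\,\epsilon x(e)\ell(e)=(1+\epsilon)\epsilon\sigma C\le\frac{(1+\epsilon)\epsilon\sigma}{\beta}\,\Phi .$$

Initially $\Phi\le2mM$. Using $1+y\le\exp(y)$, we find that at termination

$$\ln(\Phi/M)\le\ln(2m)+(1+\epsilon)\epsilon S/\beta. \tag{3}$$

The stopping rule gives $\Phi\ge WM$, so $\ln(2m)=\epsilon\ln W\le\epsilon\ln(\Phi/M)$. Also, each update multiplies $\ell(e)$ by at least $1+\epsilon x(e)\ge(1+\epsilon)^{x(e)}$, and the values $x(e)$ over all updates of $e$ sum to $f(e)/u(e)$. The edge that attains $\lambda$ thus shows that $\Phi\ge M(1+\epsilon)^\lambda$. Substituting both facts into (3),

$$(1-\epsilon)\lambda\ln(1+\epsilon)\le(1-\epsilon)\ln(\Phi/M)\le(1+\epsilon)\epsilon S/\beta .$$

Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we get $S/\lambda\ge\beta(1-\epsilon)/(1+\epsilon)^2\ge(1-\epsilon)^3\beta$. The second inequality of the lemma follows from (2). ∎

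## 4 Implementing One Iteration of FILL

In Section 4.1 we show how to supply the paths of one commodity in amortized $O(n)$ time each. In Section 4.2 we add up the costs.

### 4.1 Finding Nearly Shortest Paths

Fix a commodity with source $s$ and sink $t$, and ignore all nodes from which $t$ cannot be reached. Let $\delta=\epsilon/n$. Each node $v$ has an integer *label* $h(v)$ and a list $A(v)$ of arcs. Initially $h(v)=\mathrm{dist}_{\ell_0}(v,t)$, computed by the Bellman–Ford algorithm in $O(mn)$ time, and $A(v)$ holds all arcs leaving $v$. An arc $vw$ is *admissible* if

$$h(v)\ge\ell(vw)+h(w).$$

Procedure TRACE (Figure 2) walks from $s$ along admissible arcs. At a dead end it raises the label and steps back. Labels and lists are kept from one call to the next. Nothing is done when a length changes, since TRACE simply reads the current length whenever it tests an arc.

```
TRACE(s)
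  P ← (s).
  While the last node v of P is not t
      If A(v) is empty
          (raise)    h(v) ← ⌈(1+δ) h(v)⌉;  A(v) ← all arcs leaving v;
                     if v ≠ s, remove v from P.
      Else if the first arc vw of A(v) is admissible
          (advance)  append w to P.
      Else
          (discard)  delete vw from A(v).
  Return P.
```

Figure 2: Procedure TRACE

The next two lemmas use only three properties of the lengths: they are positive integers, they change only between calls, and they never decrease.

**Lemma 4.1** At all times, $(1-\epsilon)h(v)\le\mathrm{dist}_\ell(v,t)$ for every node $v$. Every path returned by TRACE is nearly shortest.

*Proof:* The label $h(t)=0$ never changes. We claim that every arc $vw$ with $v\ne t$ always satisfies

$$h(v)\le(1+\delta)\big(\ell(vw)+h(w)\big). \tag{4}$$

This holds initially by the triangle inequality. Since lengths and labels never decrease, only a raise of $v$ could violate it. When $v$ is raised, every arc $vw$ has been found inadmissible since $h(v)$ was last set, and so it is still inadmissible. By integrality, $h(v)+1\le\ell(vw)+h(w)$. The new label is at most $(1+\delta)(h(v)+1)$, so (4) is preserved.

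Applying (4) along a shortest path from $v$ to $t$ gives $h(v)\le(1+\delta)^n\,\mathrm{dist}_\ell(v,t)$. The first claim follows because $(1+\delta)^n\le\exp(\epsilon)\le1/(1-\epsilon)$.

Each arc of $P$ is admissible when it is appended. It remains so while it is on $P$, because only the last node of $P$ is ever raised, and that node is removed unless $P=(s)$. Labels therefore decrease strictly along $P$, and $P$ is simple. Summing the admissibility inequalities along the returned path gives $\ell(P)\le h(s)\le\mathrm{dist}_\ell(s,t)/(1-\epsilon)$. ∎

**Lemma 4.2** If $\ell\le W\ell_0$ during each of $N$ calls to TRACE, then these calls and the initialization take $O(Nn+\epsilon^{-1}mn\log W)$ steps in total.

*Proof:* The label of a node $v\ne t$ starts at $\mathrm{dist}_{\ell_0}(v,t)>0$. By Lemma 4.1 it never exceeds $2\,\mathrm{dist}_\ell(v,t)\le2W\,\mathrm{dist}_{\ell_0}(v,t)$. Hence $v$ is raised at most

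$$r=\log_{1+\delta}(2W)=O(\epsilon^{-1}n\log W)$$

times. Each arc is thus placed on its list at most $r+1$ times, and discarded at most as often. Raises and discards therefore cost $O(rm)$ in total. Each advance is either undone by a raise or contributes an arc to a returned path, so there are at most $rn+Nn$ advances. ∎

### 4.2 Putting It Together

*Proof of Theorem 1.1:* Run FILL with accuracy $1/\lceil4/\epsilon\rceil$, using TRACE with separate labels and lists for each commodity. By Lemmas 4.1 and 3.2, the throughput is at least $(1-\epsilon/4)^4z^*\ge(1-\epsilon)z^*$.

By Lemma 3.1 there are $N=O(\epsilon^{-2}m\log n)$ iterations. The stopping rule ensures that $\ell<W\ell_0$ whenever TRACE is called, and $\log W=O(\epsilon^{-1}\log n)$. By Lemma 4.2, all the paths of one commodity cost $O(\epsilon^{-2}mn\log n)$ steps. The rest of an iteration touches only the edges of $k$ simple paths, and takes $O(kn)$ steps. The total is $O(\epsilon^{-2}kmn\log n)$.

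It remains to check the size of the numbers. The scaled capacities are at most $kDU$. Lengths are at most $2WM$, labels are at most $2nWM$, and $S$ and all flow values are at most $NkDU$. Every rounding in the two procedures is an integer division, and the fractions defining $\lambda$ are compared by cross-multiplication. Each intermediate value involves only a constant number of the quantities above, together with $n$ and the reciprocal of the accuracy. It therefore has $O(\epsilon^{-1}\log n+\log(kUD))$ bits. ∎

## 5 Extensions

We now treat three refinements that appear in [12]. The hypotheses and the count of operations are as in Theorem 1.1, whose proof does not depend on this section.

### 5.1 Sharing Labels

**Theorem 5.1** If the source-sink pairs are distinct and there are only $k^*$ different sinks, or only $k^*$ different sources, then $O(\epsilon^{-2}k^*mn\log n)$ operations suffice.

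*Proof:* Reversing all arcs exchanges sources and sinks, so consider sinks. Keep one set of labels and lists for each sink $t$. In each iteration, grow a tree $T$ starting from $\{t\}$. For each source $s$ paired with $t$, run TRACE($s$) only until $P$ ends at a node of $T$, and then add $P$ to $T$.

No node of $T$ is raised for the rest of the iteration, so all arcs of $T$ stay admissible. As in Lemma 4.1, the tree path from each source is nearly shortest. Fewer than $n$ advances per sink and iteration are not undone, so the bound of Lemma 4.2 applies to each sink, with $N$ the number of iterations. The contribution of $T$ to $g$ is found in $O(n)$ steps by summing demands from the leaves to the root.

We accumulate a single flow for each sink, and separate it by source at the end using path decomposition. This removes $O(m)$ paths and cycles per sink, at $O(n)$ steps each. ∎

### 5.2 Finding Dual Solutions

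**Theorem 5.2** Within the bound of Theorem 1.1, we can find a feasible flow with throughput $z$ and positive integer lengths $\ell$ such that

$$z\ \le\ z^*\ \le\ \frac{\sum_e u(e)\ell(e)}{\sum_i d_i\,\mathrm{dist}_\ell(s_i,t_i)}\ \le\ \frac{z}{1-\epsilon}.$$

*Proof:* Let $\eta=1/\lceil4/\epsilon\rceil$ be the accuracy given to FILL. Maintain $\Phi$ and compute $C$ in each iteration, at a cost of $O(kn)$ steps, and record which iteration attains $\beta$. Run the algorithm again to recover the lengths at the start of that iteration. Its paths are nearly shortest, so the ratio in the statement is at most $\beta/(1-\eta)$. By Lemma 3.2, this is at most $z/(1-\eta)^4\le z/(1-\epsilon)$. The middle inequality is (1). Undoing the scaling of capacities divides all four terms by the same factor. ∎

In particular, if $z\ge1-\epsilon$, then all demands can be met once the capacities are multiplied by $1/(1-\epsilon)$. Otherwise the ratio is less than 1, and $\ell$ certifies that the demands cannot be met with the original capacities.

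### 5.3 Rounding Large Demands

The word size quoted in [12] is $O(\log(nU))$, with $k$ polynomial in $n$. For fixed $\epsilon$ we can match this, apart from reading the demands and rescaling the answer.

Work with the original capacities, and let $\mu=\lfloor\epsilon D/(kmU)\rfloor$. If $\mu=0$, then $D<kmU/\epsilon$ and there is nothing to do. Otherwise, round each demand up to a multiple of $\mu$. Since $z^*D\le mU$, adding up to $z^*\mu$ units of every commodity to an optimal flow, along any simple paths, adds at most $z^*k\mu\le\epsilon\le\epsilon u(e)$ to each edge $e$. The rounded problem thus has optimum at least $z^*/(1+\epsilon)$.

We solve it with the demands divided by $\mu$, which are integers of size $O(kmU/\epsilon)$. We then scale each commodity down in proportion to its original demand. The resulting throughput is at least $(1-2\epsilon)z^*$, and it suffices to start with $\epsilon/2$ in place of $\epsilon$.
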